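\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Maximin Shares for Bin Covering and Packing:\\ Short Proofs by Bag Filling and Round-Robin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Sun, Wang and Zhou studied maximin share (MMS) fairness when an agent measures a bundle by the number of unit bins that it covers or needs. Their main theorem says that, in the covering model, every agent can be given enough items to fill her MMS number of bins to level $\frac23$. We give a short proof of this theorem. One bag-filling rule replaces their divider selection and envy-free matchings, and one symmetry replaces their case analysis. We also give short proofs of their two ordinal guarantees, with the same constants. After the standard sorting of the items, round-robin lets an agent with MMS $\kappa$ cover at least $\frac34\kappa-\frac74$ bins in the covering model, and use at most $\frac43\kappa+\frac43$ bins in the packing model.
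\end{abstract}

\section{Introduction}

The maximin share (MMS) of \citet{budish} is a standard benchmark for dividing indivisible items. It is what an agent can secure by splitting the items into one bundle per agent and choosing last. Most results about it assume additive valuations, but the worth of a bundle often depends on how its items can be grouped. \citet{LWZ} introduced a model in which the cost of a bundle is the number of bins needed to pack it. \citet{LSWZ} added the dual model, in which the value of a bundle is the number of bins it can cover. In both models, each agent has her own sizes for the items.

Exact MMS allocations need not exist in either model, so \citet{LSWZ} considered two relaxations. A \emph{cardinal} approximation keeps the number of bins and relaxes the load of each bin. An \emph{ordinal} approximation keeps the load requirement and relaxes the number of bins. Their main theorem is a cardinal $\frac23$-approximation for bin covering. Its proof first rearranges each agent's MMS partition and then analyzes four cases with three subcases each. The allocation is found by a restricted lone-divider procedure, which needs a rule for choosing the divider and the envy-free matchings of \citet{AS}. In this paper we show that all of these steps can be dropped.

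\subsection{Main Contribution}

We prove the three theorems of \citet{LSWZ} from first principles, for any number of agents and arbitrary sizes in $(0,1]$. The guarantees, listed in Table~\ref{tab:results}, are theirs. Our contribution is the proofs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Setting & Guarantee for an agent with MMS $\kappa$ & Method here & Result\\
\midrule
Covering, cardinal & $\kappa$ bins filled to level $\frac23$ & bag filling & Theorem~\ref{thm:cardinal}\\
Covering, ordinal & at least $\frac34\kappa-\frac74$ bins covered & round-robin & Theorem~\ref{thm:cover}\\
Packing, ordinal & at most $\frac43\kappa+\frac43$ bins used & round-robin & Theorem~\ref{thm:pack}\\
\bottomrule
\end{tabular}
\caption{The guarantees proved in this paper.}
\label{tab:results}
\end{table}

\paragraph{Bin Covering Model}
For the cardinal guarantee we keep three ingredients of \citet{LSWZ}: dealing the sorted items into $n$ columns in snake order, packing the big items of a column into $\kappa$ bins, and topping up these bins with small items. We obtain the packing in a few lines, from the fact that the reflection $r\mapsto 2n\kappa+1-r$ of the indices preserves every column.

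The main new step is the order in which a bag is filled. The $j$-th bag takes the items of column $j$ from the largest down, and then all other items from the smallest up. It closes as soon as some agent is satisfied, even in the middle of the column. Each waiting agent writes off the bag together with all her big items in that column, and this costs her at most a $\frac1n$ share of the total. It therefore does not matter that agents disagree about which items are big.

For the ordinal guarantee we follow \citet{LSWZ} in using round-robin and gluing medium items in pairs, but we replace their analysis by a weighting argument. This also closes a gap. Their Subcase 2-1 divides an inequality by a quantity ($4z-3k$ in their notation) that can be negative, and it uses the MMS only through the fact that the total size is at least $n\kappa$. That fact cannot suffice, since $100$ items of size $0.99$ have total size $99$ and cover only $50$ bins.

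\paragraph{Bin Packing Model}
\citet{LSWZ} reach $\frac43\kappa+\frac43$ with a two-phase bag-filling algorithm. We show that round-robin already achieves this bound. As in their proof, the small items that overflow a bin are repacked three to a bin.

\subsection{Other Related Work}

For additive valuations, $\frac23$-MMS allocations were first shown to exist by \citet{KPW}, and \citet{BK} gave a simpler algorithm. The reduction to identically ordered instances is due to \citet{BL}. Pairing the $r$-th largest item with the $(2K+1-r)$-th is classical. It underlies the scheduling analysis of \citet{graham} and the bags of \citet{GT}. Lemma~\ref{lem:pair} is a standard fact of this kind; see \citet{AGST} and Observation 1 of \citet{LSWZ}.

The algorithm closest to ours is the one of \citet{LWZ} for chores, which starts each bag from a column and completes it with the smallest unallocated items. Algorithm~\ref{alg:bag} can be seen as a counterpart for goods. For goods, \citet{HSS} combined balanced bundles with a lone divider. The cardinal $\frac43$-approximation for bin packing follows from \citet{LWX}, and we do not revisit it.

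For classical bin covering, the asymptotic ratio $\frac34$ goes back to \citet{AJKL}. \citet{CFLZ} attain it by completing one large item, or two medium items, with small ones. The procedure in Section~\ref{sec:cover} follows the same pattern, and weighting arguments are a standard tool for such procedures.

\section{Preliminaries}

Write $[k]=\{1,\dots,k\}$. There are $n$ agents $a_1,\dots,a_n$ and a nonempty set of items $M=\{e_1,\dots,e_m\}$. Agent $a_i$ assigns a size $s_i(e)\in(0,1]$ to each item $e$, and $s_i(X)=\sum_{e\in X}s_i(e)$. An allocation is a partition $(A_1,\dots,A_n)$ of $M$, with empty parts allowed. A set $X$ \emph{covers} a bin for $a_i$ if $s_i(X)\ge1$, and \emph{fits} in a bin if $s_i(X)\le1$.

In the covering model, $v_i(X)$ is the largest number of disjoint subsets of $X$ that each cover a bin. In the packing model, $c_i(X)$ is the least number of bins into which $X$ can be packed. The MMS of $a_i$ is, respectively,
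\[
\kappa_i=\max_{(X_1,\dots,X_n)}\min_{j}v_i(X_j)
\qquad\text{and}\qquad
\kappa_i=\min_{(X_1,\dots,X_n)}\max_{j}c_i(X_j),
\]
where $(X_1,\dots,X_n)$ ranges over the partitions of $M$. Thus $M$ covers $n\kappa_i$ bins in the first model and can be packed into $n\kappa_i$ bins in the second.

\begin{definition}
In the covering model, an allocation is \emph{$\alpha$-CMMS} if every agent $a_i$ with $\kappa_i\ge1$ can partition $A_i$ into $\kappa_i$ sets, each of size at least $\alpha$ for her.
\end{definition}

\begin{definition}
An allocation is \emph{$\alpha$-OMMS} with additive constant $c$ if, for every $a_i$, we have $v_i(A_i)\ge\alpha\kappa_i-c$ in the covering model, or $c_i(A_i)\le\alpha\kappa_i+c$ in the packing model.
\end{definition}

An instance is \emph{identically ordered} (IDO) if $s_i(e_1)\ge\dots\ge s_i(e_m)$ for all $i$.

\begin{lemma}\label{lem:ido}
It suffices to prove the guarantees of Table~\ref{tab:results} for IDO instances.
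\end{lemma}

\begin{proof}
Sort each agent's list of sizes separately. This gives an IDO instance with the same values $\kappa_i$, and we take an allocation of it. In the covering model, for $r=1,\dots,m$, let the owner of $e_r$ pick her largest remaining original item. Only $r-1$ items are gone, so her pick is at least as large as her $r$-th largest item. In the packing model, go through $r=m,\dots,1$ and let the owner of $e_r$ pick her smallest remaining item, which is at most as large as her $r$-th largest. In both models, each item of each bundle is replaced by one that is at least as good for its owner.
\end{proof}

Call an item \emph{big} for $a_i$ if its size for her exceeds $\frac13$, and \emph{small} otherwise.

\begin{lemma}\label{lem:pair}
In an IDO instance, suppose that $a_i$ can pack $M$ into $K$ bins. Then her big items have indices at most $2K$, and any two of her big items $e_p,e_q$ with $p+q>2K$ fit together in a bin.
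\end{lemma}

\begin{proof}
A bin holds at most two big items, which gives the first claim. For the second, let $p<q$ and suppose that $s_i(e_p)+s_i(e_q)>1$. Then none of $e_1,\dots,e_p$ shares a bin with another of $e_1,\dots,e_q$. These $q$ big items therefore occupy at least $p+\frac{q-p}2=\frac{p+q}{2}>K$ bins, a contradiction.
\end{proof}

\section{Cardinal Approximation for the Bin Covering Model}

\begin{theorem}\label{thm:cardinal}
Every bin covering instance has a $\frac23$-CMMS allocation.
\end{theorem}

Agents with $\kappa_i=0$ need nothing. For each other agent $a_i$, partition $M$ into $n\kappa_i$ sets of size at least $1$, and scale her sizes within each set so that the set has size exactly $1$. This keeps her MMS equal to $\kappa_i$ and increases no size, so it suffices to treat the scaled instance. Then apply Lemma~\ref{lem:ido}. We may thus assume that the instance is IDO and that each agent with $\kappa_i\ge1$ can pack $M$ into $n\kappa_i$ exactly full bins. In particular, $s_i(M)=n\kappa_i$.

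\subsection{The Algorithm}

Deal the items into $n$ columns in the order $1,\dots,n,\,n,\dots,1,\,1,\dots,n,\dots$, so that
\[
C_j=\{e_r\in M:\ r\equiv j \ \text{ or }\ r\equiv 1-j \pmod{2n}\},\qquad j\in[n].
\]
Algorithm~\ref{alg:bag} fills one bag per round, starting from a new column each time.

\begin{algorithm}[ht]
\caption{Bag filling along the columns}
\label{alg:bag}
\begin{algorithmic}[1]
\STATE Initially, all agents with $\kappa_i\ge1$ are \emph{waiting}.
\FOR{$j=1,2,\dots$, as long as some agent is waiting}
\STATE List the unallocated items: first those of $C_j$ by increasing index (largest first), then all the others by decreasing index (smallest first).
\STATE Let $B_j$ be the shortest prefix of the list with $s_i(B_j)\ge\kappa_i-\frac13$ for some waiting agent $a_i$.
\STATE Give $B_j$ to one such agent, who stops waiting.
\ENDFOR
\STATE Allocate any remaining items arbitrarily.
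\end{algorithmic}
\end{algorithm}

\subsection{The Proof of Theorem \ref{thm:cardinal}}

Fix an agent $a_i$ with $\kappa_i\ge1$, and write $s=s_i$ and $\kappa=\kappa_i$. Let $S$ be the set of her small items, and let $Q_j=C_j\setminus S$ be the set of her big items in column $j$.

\begin{lemma}\label{lem:column}
Each $Q_j$ can be packed into $\kappa$ bins. In particular, $s(Q_j)\le\kappa$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pair} with $K=n\kappa$. All big items have indices in $[2n\kappa]$. Exactly $2\kappa$ of these indices are congruent to $j$ or $1-j$ modulo $2n$, and they split into $\kappa$ pairs $\{r,\,2n\kappa+1-r\}$. The big items of each pair fit in one bin.
\end{proof}

\begin{lemma}\label{lem:bag}
If $a_i$ is waiting at the start of round $j$, then the bag $B_j$ exists and satisfies
\[
B_j\subseteq Q_j\cup S\qquad\text{and}\qquad s(Q_j\cup B_j)\le\kappa .
\]
\end{lemma}

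\begin{proof}
Each round serves one agent, so $j\le n$. We use induction on $j$. The earlier bags contain no item of $Q_j$, and big items have lower indices than small ones. Hence the list in round $j$ begins with $Q_j$, followed by all unallocated items of $S$. Call this prefix $T$.

Every item outside $T$ lies in $Q_h\cup B_h$ for some $h<j$, or in $Q_h$ for some $h>j$. By induction and Lemma~\ref{lem:column}, each of these $n-1$ sets has size at most $\kappa$. Since $s(M)=n\kappa$, we get $s(T)\ge\kappa$. So $B_j$ exists, and $B_j\subseteq T\subseteq Q_j\cup S$.

If $B_j\subseteq Q_j$, then $s(Q_j\cup B_j)=s(Q_j)\le\kappa$. Otherwise $B_j$ contains $Q_j$ and ends with a small item. Without that item its size is below $\kappa-\frac13$, by minimality, so $s(Q_j\cup B_j)=s(B_j)<\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cardinal}]
By Lemma~\ref{lem:bag}, every round succeeds, and $a_i$ receives a bag $B_j\subseteq Q_j\cup S$ with $s(B_j)\ge\kappa-\frac13$. Pack its big items into $\kappa$ bins by Lemma~\ref{lem:column}. While some bin has load below $\frac23$, add an unused small item of $B_j$ to that bin. No load ever exceeds $1$. If the small items ran out with some load still below $\frac23$, we would have $s(B_j)<(\kappa-1)+\frac23=\kappa-\frac13$, a contradiction. So all $\kappa$ loads reach $\frac23$, and her remaining items can go into any of these bins.
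\end{proof}

Given the partitions used for scaling, the whole construction runs in polynomial time and needs no valuation queries.

\section{Ordinal Approximation for the Bin Covering Model}\label{sec:cover}

\begin{theorem}\label{thm:cover}
Every bin covering instance has an allocation with $v_i(A_i)\ge\frac34\kappa_i-\frac74$ for all $i$. This $\frac34$-OMMS allocation can be computed in polynomial time.
\end{theorem}

\subsection{The Algorithm}

By Lemma~\ref{lem:ido} we assume that the instance is IDO; no scaling is needed. Round-robin gives agent $a_i$ the bundle $A_i=\{e_i,e_{i+n},e_{i+2n},\dots\}$. Fix $a_i$ and identify items with their sizes for her. Call a big item \emph{large} if it exceeds $\frac12$, and \emph{medium} otherwise. She covers bins as follows.

\begin{enumerate}
\item Let $x_1\ge\dots\ge x_p$ be the medium items of $A_i$. Replace each pair $x_{2h-1},x_{2h}$ by one large item of size $2x_{2h}$, and discard $x_p$ if $p$ is odd. Call the result $A'$. Any covering by $A'$ yields a covering of as many bins by $A_i$.
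\item Go through the items of $A'$ of size at least $\frac23$, largest first. Put each in a new bin and add small items until the bin is covered. If the unused small items do not suffice for the current item, leave it and them unused and end this step. We then say that the step is \emph{stuck} at that item.
\item Cover bins with pairs of unused large items, until at most one is left.
\item Put the last large item, if any, in a new bin. Add the unused small items one at a time, opening a new bin whenever the current one is covered.
\end{enumerate}

\subsection{The Proof of Theorem \ref{thm:cover}}

We weight the items so that every covered bin weighs at least $3$, while the bins built above weigh at most $4$. For a function $w$ and a collection of sizes $X$, write $w(X)=\sum_{x\in X}w(x)$. Call a nondecreasing function $w:[0,1]\to[0,3]$ \emph{admissible} if
\begin{itemize}
\item[(a)] $w(2x)=2w(x)$ whenever $\frac13<x\le\frac12$, and
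\item[(b)] $w(X)\ge3$ whenever the sizes in $X$ sum to at least $1$.
\end{itemize}
The function $w(x)=3x$ is admissible. We need one more family. For $0<t\le\frac13$, let $g(y)=\min\{y/t,1\}$ and
\[
w_t(x)=\begin{cases}
g(x) & \text{if } 0\le x\le\frac13,\\[2pt]
\frac12\bigl(3-g(1-2x)\bigr) & \text{if } \frac13\le x\le\frac12,\\[2pt]
3-g(1-x) & \text{if } \frac12<x\le1.
\end{cases}
\]
The first two formulas both give $1$ at $x=\frac13$.

\begin{lemma}\label{lem:admissible}
The function $w_t$ is admissible.
\end{lemma}

\begin{proof}
The three pieces are nondecreasing, with values in $[0,1]$, $[1,\frac32]$ and $[2,3]$, and (a) is immediate. For (b), note that $g$ is nondecreasing, concave and subadditive, and that $w_t\ge g$.

While two members of $X$ lie in $(0,\frac13)$, move size from the smaller to the larger until one of them vanishes or reaches $\frac13$. By concavity this does not increase the weight. So we may assume that at most one member is below $\frac13$. Since $\frac12+\frac13<1$, there is then a subcollection $Y$ consisting either of one member above $\frac12$ or of two members in $[\frac13,\frac12]$. Let its total size be $1-\delta$, where $\delta\ge0$. We have $w_t(Y)\ge3-g(\delta)$, by definition in the first case and by concavity in the second. The other members sum to at least $\delta$, so they weigh at least $g(\delta)$.
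\end{proof}

\begin{lemma}\label{lem:waste}
If the procedure covers $z$ bins, then $w(A')\le4z+3$ for some admissible $w$.
\end{lemma}

\begin{proof}
Suppose that Step 2 is not stuck, and take $w(x)=3x$. Each covered bin holds a single item, or two items below $\frac23$, or was completed by a small item. So its size is below $\frac43$. The items left over have total size below $1$, and the bound follows.

Suppose that Step 2 is stuck at an item of size $1-t$. Then $0<t\le\frac13$, and we take $w=w_t$. A bin covered in Step 2 starts with an item of size $1-\delta$ with $\delta\le t$, which weighs $3-\delta/t$. Its small items other than the last have total size at most $\delta$, so they weigh at most $\delta/t$, and the last weighs at most $1$. Hence the bin weighs at most $4$. Every other large item has size at most $1-t$ and weighs exactly $2$, so each bin of Step 3 weighs $4$. After Step 3 there remain at most one large item and small items of total size below $t$. Together they weigh less than $3$.
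\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Take $z$ and $w$ from Lemma~\ref{lem:waste}. Since $M$ covers $n\kappa_i$ bins, (b) gives $w(M)\ge3n\kappa_i$. Each item of $A_i$ weighs at least as much as each of the $n-1$ items that follow it. Therefore $n\,w(A_i)\ge w(M)-3(i-1)$, and so $w(A_i)\ge3\kappa_i-3$. By (a) and monotonicity, the weight lost in Step 1 is
\[
w(x_1)-w(x_2)+w(x_3)-\cdots\ \le\ w(\tfrac12)\ \le\ \tfrac32 .
\]
Thus $4z+3\ge w(A')\ge3\kappa_i-\frac92$. Since $4z-3\kappa_i$ is an integer, $4z\ge3\kappa_i-7$. Sorting, round-robin and Steps 1--4 all take polynomial time.
\end{proof}

\section{Ordinal Approximation for the Bin Packing Model}

\begin{theorem}\label{thm:pack}
Every bin packing instance has an allocation with $c_i(A_i)\le\frac43\kappa_i+\frac43$ for all $i$. This $\frac43$-OMMS allocation can be computed in polynomial time.
\end{theorem}

\subsection{The Algorithm}

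We again pass to an IDO instance and use round-robin, so that $A_i=\{e_i,e_{i+n},e_{i+2n},\dots\}$. This takes polynomial time and does not use the values $\kappa_i$.

\subsection{The Proof of Theorem \ref{thm:pack}}

\begin{proof}
Fix an agent $a_i$ with $A_i\ne\emptyset$, and write $s=s_i$ and $\kappa=\kappa_i\ge1$. Give $e_i$ its own bin, and let $B=A_i\setminus\{e_i\}$. Each item $e_r\in B$ is the smallest in the block $e_{r-n+1},\dots,e_r$. These blocks are disjoint and miss $e_1$, so $n\,s(B)<s(M)\le n\kappa$, that is, $s(B)<\kappa$.

Apply Lemma~\ref{lem:pair} with $K=n\kappa$. The big items of $B$ have the form $e_{i+hn}$ with $1\le h\le2\kappa-1$, and those corresponding to $h$ and $2\kappa-h$ fit together. So the big items of $B$ can be packed into $\kappa$ bins.

Add the small items of $B$ to these bins one at a time, always to a bin of load at most $1$. Since $s(B)<\kappa$, such a bin always exists, and at most $\kappa-1$ bins end with load above $1$. Remove the last item from each of those bins, and pack the removed items, which are small, three to a bin. This gives
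\[
c_i(A_i)\le1+\kappa+\Bigl\lceil\frac{\kappa-1}3\Bigr\rceil\le\frac43\kappa+\frac43 . \qedhere
\]
\end{proof}

\section{Conclusion}

The cardinal guarantee of \citet{LSWZ} follows from one pairing fact and one bag-filling invariant, and round-robin achieves both of their ordinal guarantees. We have not improved the ratios. Lemma~\ref{lem:bag} uses very little about the columns: only that each agent's big items in a column make up at most a $\frac1n$ share of her total size. A cardinal ratio above $\frac23$ along these lines would need columns that also balance the items slightly smaller than $\frac13$.

\end{document}
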